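\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\model}{\mathfrak{M}}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\title{Counterfactual Explainability without the Linearity Axiom}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gao and Zhao characterized the analysis of variance for independent inputs by six axioms. The decisive one, Linearity, postulates that the explainability of some inputs is an average over the values of the others, and so already has the form of Sobol's upper index. We prove a characterization in which no axiom mentions an average. A rule that gives nonnegative weights, is consistent under regrouping of the inputs, and adds over independent subsystems must be a multiple of the analysis of variance. No regularity of the rule is assumed, and the outcome may be a vector, in which case the multiple is a positive semidefinite matrix. We extend the theorem to dependent variables on a directed acyclic graph, where the unique rule is counterfactual explainability. This gives a converse to its ancestral consistency property, and shows that every nonzero rule satisfying the axioms needs cross-world assumptions to be identified.
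\end{abstract}

\noindent\textbf{Keywords:} Axiomatic attribution, Causality, Functional ANOVA, Sobol's indices, Submodularity.

\section{Introduction}

In much of statistics, explaining an outcome means dividing its variability among its sources. For a function of independent inputs, the standard division is the functional analysis of variance (ANOVA) of \citet{hoeffding1948}, which underlies the sensitivity indices of \citet{sobol1993}. For variables that cause one another, the same division can be applied to the independent errors of a structural model. This leads to the intrinsic causal contribution of \citet{janzing2024} and the counterfactual explainability of \citet{gao2024}.

Many other divisions are available. They are built from contrast and scoring functions \citep{fort2016,fissler2023}, kernels \citep{daveiga2021}, factorial effects \citep{mazo2024} or general uncertainty functionals \citep{bect2026}. Shapley's axioms do not choose among them, because they apply only after a value has been given to every set of inputs \citep{owen2014}. An answer was proposed by \citet[Section~2.3]{gao2024}, who proved that six axioms single out the ANOVA when the inputs are independent. This is the closest earlier result that we know of, and it is the theorem improved here.

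\subsection{Why should explainability be an average?}

Let $Y=f(W_1,\dots,W_K)$ with independent inputs, and write $\zeta_W(\vee_{k\in\calS}W_k\Rightarrow Y)$ for the amount of $Y$ explained by the inputs in $\calS$. The axiom that Gao and Zhao identify as the key to their theorem is \emph{Linearity}:
\begin{equation}\label{eq:linearity}
\zeta_W\big(\vee_{k=2}^K W_k\Rightarrow Y\big)=\int \zeta_{W_{-1}}\big(\vee_{k=2}^K W_k\Rightarrow f(w_1,W_{-1})\big)\,d\PP(w_1).
\end{equation}
Iterating \eqref{eq:linearity} expresses the left side, for any $\calS$, as the expectation of some functional of the conditional law of $Y$ given $W_{-\calS}$. Sobol's upper index is $\E[\var(Y\mid W_{-\calS})]$, so only the functional remains to be identified. Two examples show how much has been assumed.

\begin{example}\label{ex:exponential}
Consider the rule
\[
\zeta_W(\vee_{k\in\calS}W_k\Rightarrow Y)=-\log\E\exp\{-\var(Y\mid W_{-\calS})\}.
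\]
It is nonnegative, increases with $\calS$ by Jensen's inequality, adds over independent subsystems, and equals $\var(Y)$ when $\calS$ contains every input. Extended by inclusion-exclusion, it satisfies all the axioms of Gao and Zhao other than Linearity. Their theorem rejects it only because it uses the wrong kind of mean.
\end{example}

\begin{example}\label{ex:signs}
Let $W_1,W_2$ be independent uniform signs. The mechanisms $Y=W_2$ and $Y=W_1W_2$ give the same law of $(W_1,Y)$. Linearity therefore forces $W_2$ to be equally important in both. More generally, it stipulates that the explainability of $W_{\calS}$ ignores every feature of the mechanism that is not visible in the law of $(W_{-\calS},Y)$. In a causal theory of explanation, one would prefer to derive such a property.
\end{example}

\subsection{Towards qualitative axioms}

Both examples are settled by requiring that interactions receive nonnegative weight. In Example~\ref{ex:exponential}, take $Y=2W_1W_2$ with $W_1$ uniform on $\{0,1\}$ and $W_2$ a uniform sign. The rule gives $1$ to $W_1$, less than $\log 2$ to $W_2$, and $2$ to the pair. The weight of the interaction is thus negative.

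In Example~\ref{ex:signs}, let $x$ be the explainability of either factor of $W_1W_2$, and let $c\ge x$ be that of both. Now consider a product $W_1W_2W_3$ of three signs. The product of any two is again a uniform sign. If regrouping inputs does not change explanations, every set of one or two inputs has explainability $x$, and the set of all three has explainability $c$. The weight shared by $W_1$ and $W_2$ but not by $W_3$ is then $x+x-x-c$. It is nonnegative only if $x=c$.

We show that requirements of this kind, together with additivity over independent subsystems, determine the explanation of every square-integrable function. Linearity becomes a consequence.

\subsection{Overview of this article}

Section~\ref{sec:anova} states the three axioms and our main result, Theorem~\ref{thm:main}, and shows that none of the axioms can be omitted. Section~\ref{sec:causal} treats dependent variables, which the earlier axiomatization does not cover. There we prove that counterfactual explainability is the only extension to causal graphs that is consistent and gives no credit to deterministic vertices (Theorem~\ref{thm:causal}). Section~\ref{sec:identification} draws a consequence for identification, and Section~\ref{sec:discussion} lists questions that remain. Proofs of the two theorems are in Appendix~\ref{app:proofs}.

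\medskip
\noindent\textbf{Conventions}. Throughout, $[K]=\{1,\dots,K\}$ and $-\calS$ is the complement of $\calS$. An empty tuple of variables is regarded as a constant. All spaces are standard Borel and all maps between them are Borel. We fix $d\ge1$ and $r\in[2,\infty]$, and let $L_r$ be the class of $\RR^d$-valued $Y$ with $\E|Y|^p<\infty$ for every finite $p\in[0,r]$. For a symmetric positive semidefinite matrix $Q$ (written $Q\succeq0$), put $|y|_Q^2=y^\top Qy$ and $\var_Q(Y)=\E|Y-\E Y|_Q^2=\tr(Q\cov(Y))$. When $d=1$, this is a nonnegative multiple of the variance.

\section{Functional ANOVA from qualitative axioms}\label{sec:anova}

\subsection{Literature review}

A \emph{system} consists of independent random elements $W_1,\dots,W_K$ and a function $f$ with $Y=f(W)\in L_r$. Its Hoeffding decomposition $f(W)=\sum_{\calS\subseteq[K]}f_\calS(W_\calS)$ has orthogonal terms, determined by $\sum_{\calS'\subseteq\calS}f_{\calS'}=\E[Y\mid W_\calS]$.

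We use the \emph{explanation algebra} $\calE(W)$ of \citet{gao2024}. Its elements, called clauses, are collections of subsets of $[K]$. The clause $W_k$ is $\{\calS:k\in\calS\}$, and $\vee,\wedge,\neg$ denote union, intersection and complement. For $Q\succeq0$, define
\begin{equation}\label{eq:zetaQ}
\zeta^Q_W(C\Rightarrow Y)=\sum_{\calS\in C}\var_Q\big(f_\calS(W_\calS)\big),\qquad C\in\calE(W).
\end{equation}
By orthogonality,
\begin{equation}\label{eq:total}
\zeta^Q_W(\vee_{k\in\calS}W_k\Rightarrow Y)=\E\big[\var_Q(Y\mid W_{-\calS})\big].
\end{equation}
For $d=1$, normalizing \eqref{eq:zetaQ} gives the explainability measure $\xi$ of Gao and Zhao. For $d>1$, indices of this form were studied by \citet{gamboa2014}.

Besides Linearity, the axioms of Gao and Zhao are the following. The order of the inputs is irrelevant (Symmetry). The explainability of all inputs together is a nonnegative quantity that depends on $Y$ alone (Totality), is continuous in the law of $Y$ (Continuity), and adds over a sum of two independent variables (Additivity~I). Finally, the rule is finitely additive in the clause (Additivity~II). Their proof identifies the total by the theorem of \citet{mattner1999} that a continuous, nonnegative functional which is additive under convolution is a multiple of the variance.

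Recent work has produced other characterizations of the variance. \citet{whitmeyer2026} uses additivity and monotonicity in convex order. \citet{hu2026} use a decomposition principle modelled on the law of total variance, which, like Linearity, contains an average of conditional values. These results concern a functional of a single distribution. Example~\ref{ex:exponential} shows that knowing this functional does not determine how it is divided among the inputs.

\subsection{Axiomatization of the explainability measure}

A \emph{rule} $\zeta$ assigns a real number $\zeta_W(C\Rightarrow Y)$ to every system and every $C\in\calE(W)$. This number may be an arbitrary function of $C$, $f$ and the laws of $W_1,\dots,W_K$.

\begin{definition}\label{def:axioms}
We consider three properties of a rule.
\begin{enumerate}
\item \textbf{Nonnegativity:} $\zeta_W(\cdot\Rightarrow Y)$ is finitely additive and nonnegative, and it vanishes on $\neg(\vee_{k=1}^KW_k)$.
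\item \textbf{Consistency:} let $U_1,\dots,U_L$ be independent, and partition $[L]$ into possibly empty blocks $I_1,\dots,I_K$. If $W_k=g_k(U_{I_k})$ and $Y=f(W)\in L_r$, then
\[
\zeta_W(\vee_{k\in\calS}W_k\Rightarrow Y)=\zeta_U(\vee_{k\in\calS}\vee_{l\in I_k}U_l\Rightarrow Y)\quad\text{for all }\calS\subseteq[K].
\]
\item \textbf{Additivity:} if $Y=f(W_I)$ and $Y'=f'(W_{-I})$ are in $L_r$ for some $I\subseteq[K]$, then
\[
\zeta_W(C\Rightarrow Y+Y')=\zeta_W(C\Rightarrow Y)+\zeta_W(C\Rightarrow Y')\quad\text{for all }C\in\calE(W).
\]
\end{enumerate}
\end{definition}

Nonnegativity says that an explanation can be drawn as a Venn diagram. Consistency says that an input explains exactly as much as the independent ingredients from which it was made. In particular, a constant input, which is made from an empty block, explains nothing. Since Consistency permits recoding, it would be equivalent to let all inputs take values in $[0,1]$.

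These axioms are not a sublist of the earlier six, and by Example~\ref{ex:exponential} no sublist without Linearity would suffice. Nonnegativity adds a sign condition and a normalization to Additivity~II. Consistency contains Symmetry and the identity in Totality as the cases of singleton blocks and of one block. Additivity extends Additivity~I to all clauses. Linearity and Continuity have no counterpart.

\begin{theorem}\label{thm:main}
A rule satisfies Nonnegativity, Consistency and Additivity if and only if it equals $\zeta^Q$ for some $Q\succeq0$. The conclusion is unchanged if the sign condition in Nonnegativity is imposed only on the clauses
\begin{equation}\label{eq:pairwise}
W_i\wedge W_j\wedge\neg(\vee_{k\in\calS}W_k),\qquad i,j\in[K],\ \calS\subseteq[K],
\end{equation}
where $i=j$ is allowed.
\end{theorem}

For a real outcome, every nonzero rule satisfying the axioms is therefore $c\var(Y)\,\xi$ for a constant $c>0$. In particular, it satisfies all six axioms of Gao and Zhao. The last part of the theorem says that it is enough for $\calS\mapsto\zeta_W(\vee_{k\in\calS}W_k\Rightarrow Y)$ to be nondecreasing and submodular. Nonnegativity of all higher interactions then follows.

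\begin{example}[Each axiom is needed]
Let $d=1$. The rule in Example~\ref{ex:exponential} satisfies Consistency and Additivity. The rule that puts the Shapley effect $\sum_{\calS\ni k}\var(f_\calS)/|\calS|$ on the atom $\{k\}$, and nothing on other atoms, satisfies Nonnegativity and Additivity. The ANOVA of $\arctan Y$ satisfies Nonnegativity and Consistency. None of the three is of the form $\zeta^Q$.
\end{example}

We outline the proof. As a preliminary, the total mass is shown to be $\var_Q(Y)$. This step is close to \citet{mattner1999} and \citet{whitmeyer2026}, and we do not count it as a contribution; we prove it because we assume neither of their side conditions. By Consistency, it then suffices to show that in a system $Y=f(A,B)$ the input $B$ receives $\E\var_Q(Y\mid A)$. This takes three steps.
\begin{enumerate}
\item The argument for three signs extends to any measure-preserving map of finite order. It shows that, when $A$ is finite-valued, the explainability of $B$ depends only on the law of $(A,Y)$.
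\item For the upper bound, we add independent noise and discard some information about $A$ and the noise. This can be done so that the conditional laws of the outcome become \emph{exact} translates of each other, and Additivity then computes the explainability. Exactness matters, because a rule with no continuity need not respect approximations.
\item For the lower bound, we sum $n$ copies of the system and permute the values of $B$ until the sum is nearly additive in the two inputs. The upper bound, applied with the inputs exchanged, shows that $A$ cannot explain too much. Hence $B$ explains the rest.
\end{enumerate}

\section{Counterfactual explainability}\label{sec:causal}

\subsection{Graphical causal models and their expansions}

A \emph{causal model} $\model$ consists of a directed acyclic graph $G$ on $V=(V_1,\dots,V_{K+1})$ and structural equations
\[
V_k=f_k(V_{\mathrm{pa}(k)},E_k),\qquad k\in[K+1],
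\]
with independent errors \citep{pearl2009}. The outcome $Y=V_{K+1}$ is in $L_r$, and every other vertex has a directed path to it. An equation may ignore some of its arguments. A set $\calS\subseteq[K]$ is \emph{ancestral} if $V_\calS$ contains the parents of its members. Every system $Y=f(W)$ defines a \emph{star model}, with roots $W_k=E_k$, edges $W_k\to Y$, and a constant error for $Y$.

Solving the equations makes $(E,Y)$ a system. We define $\zeta^Q_\model$ on $\calE(V)$ to be $\zeta^Q_E$, with the clause $E_k$ renamed $V_k$. For $d=1$ its normalization is the counterfactual explainability $\xi_G$ of \citet[Section~3.2]{gao2024}. Attribution to the errors is a definition in that article and in \citet{janzing2024}. We will derive it from a consistency property, stated with a structural version of the graph expansions of \citet[Section~3.3]{gao2024}.

\begin{definition}[Expansion]\label{def:expansion}
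Let $\model'$ be a causal model with vertices $V'\supseteq V$, errors $E'$ and outcome $Y$. Call the vertices outside $V$ hidden. Let $I_k$ consist of $V_k$ and the hidden vertices with a directed path to $V_k$ whose intermediate vertices are all hidden. We say $\model'$ \emph{expands} $\model$ if
\begin{enumerate}
\item the sets $I_1,\dots,I_{K+1}$ are disjoint, and hence partition $V'$;
\item $V_j\to V_k$ is in $G$ exactly when $V_j$ has a child in $I_k$;
\item substituting the equations of the hidden vertices in $I_k$ into that of $V_k$ gives $f_k(v_{\mathrm{pa}(k)},g_k(E'_{I_k}))$, where $g_k(E'_{I_k})$ has the law of $E_k$.
\end{enumerate}
\end{definition}

Thus $\model'$ describes each mechanism of $\model$ in more detail and introduces no hidden common cause.

\subsection{Axiomatization of counterfactual explainability}

A \emph{causal rule} assigns a real number $\zeta_\model(C\Rightarrow Y)$ to every causal model and every $C\in\calE(V)$.

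\begin{definition}\label{def:causal-axioms}
We consider four properties of a causal rule.
\begin{enumerate}
\item \textbf{Nonnegativity:} $\zeta_\model(\cdot\Rightarrow Y)$ is a nonnegative measure that vanishes on $\neg(\vee_{k=1}^{K+1}V_k)$.
\item \textbf{No credit for copying:} $\zeta_\model(V_k\Rightarrow Y)=0$ if $f_k$ does not depend on its error.
\item \textbf{Additivity:} the Additivity axiom of Definition~\ref{def:axioms} holds for star models.
\item \textbf{Expansion consistency:} if $\model'$ expands $\model$, then for all $\calS\subseteq[K+1]$,
\begin{equation}\label{eq:expansion}
\zeta_\model(\vee_{k\in\calS}V_k\Rightarrow Y)=\zeta_{\model'}(\vee_{k\in\calS}\vee_{X\in I_k}X\Rightarrow Y).
\end{equation}
\end{enumerate}
\end{definition}

The second axiom formalizes the copycat example of \citet[Section~1.1]{gao2024}. When $\calS$ is ancestral, $\bigcup_{k\in\calS}I_k$ is the smallest ancestral set of $\model'$ that contains $V_\calS$. In that case \eqref{eq:expansion} is the identity in their ancestral consistency theorem.

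\begin{theorem}\label{thm:causal}
\leavevmode
\begin{enumerate}
\item[(a)] Suppose a causal rule satisfies axioms 1--3 of Definition~\ref{def:causal-axioms}, and satisfies \eqref{eq:expansion} for ancestral $\calS$. Then there is $Q\succeq0$ such that, for every model and every ancestral $\calS$,
\[
\zeta_\model(\vee_{k\in\calS}V_k\Rightarrow Y)=\E\big[\var_Q(Y\mid E_{-\calS})\big].
\]
\item[(b)] A causal rule satisfies all four axioms if and only if there is $Q\succeq0$ with $\zeta_\model=\zeta^Q_\model$ for every $\model$.
\end{enumerate}
\end{theorem}

Part (a) is a converse to the ancestral consistency theorem. Part (b) determines the entire measure on every graph. For a real outcome, it says that $c\var(Y)\,\xi_G$, with $c\ge0$, is the only possibility.

\section{Identification}\label{sec:identification}

Counterfactual explainability is not determined by observational or interventional data. \citet{gao2024} identify it under comonotonicity, and \citet{lei2026} bound it in the setting of heritability. One might hope that another definition would keep the same structural properties and avoid the difficulty. The next result rules this out.

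\begin{corollary}
If a causal rule satisfies Definition~\ref{def:causal-axioms} and depends on the model only through its graph and its observational and interventional distributions, then it is identically zero.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:causal}, the rule is $\zeta^Q$. We use the pair of models in \citet[Section~4.1]{gao2024}. Let the graph be $W\to Y$, let $W$ and $E$ be independent uniform signs, and fix $x\in\RR^d$. The equations $Y=(W+WE)x$ and $Y=(W+E)x$ give the same observational and interventional distributions. The explainability of $W$ is $2|x|_Q^2$ under the first and $|x|_Q^2$ under the second. Hence $Q=0$.
\end{proof}

\section{Discussion}\label{sec:discussion}

We have strengthened the axiomatic case for the analysis of variance in three ways:
\begin{enumerate}
\item the averaging form of Sobol's upper index is now a conclusion, obtained with no regularity assumption on the rule;
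\item the characterization covers dependent variables on a causal graph;
\item the outcome may be a vector.
\end{enumerate}
The results also describe the cost of using another sensitivity measure. Any other rule that is consistent under regrouping must either give some interaction a negative weight or fail to add over independent subsystems.

Two questions are left open. First, the proof adds unbounded noise to the outcome, so it does not apply to rules defined only for bounded outcomes. Second, we have assumed independent errors. We do not know which rules are possible when the variables have unmeasured common causes.

\begin{thebibliography}{99}

\bibitem[Bect and Zhu(2026)]{bect2026}
J.~Bect and X.~Zhu. Uncertainty functionals revisited: Concavity and Jensen's inequality. arXiv:2605.18100, 2026.

\bibitem[Blackwell(1953)]{blackwell1953}
D.~Blackwell. Equivalent comparisons of experiments. \emph{Annals of Mathematical Statistics}, 24:265--272, 1953.

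\bibitem[Da~Veiga(2021)]{daveiga2021}
S.~Da~Veiga. Kernel-based ANOVA decomposition and Shapley effects: Application to global sensitivity analysis. arXiv:2101.05487, 2021.

\bibitem[Fissler and Pesenti(2023)]{fissler2023}
T.~Fissler and S.~M. Pesenti. Sensitivity measures based on scoring functions. \emph{European Journal of Operational Research}, 307:1408--1423, 2023.

\bibitem[Fort et~al.(2016)]{fort2016}
J.-C. Fort, T.~Klein, and N.~Rachdi. New sensitivity analysis subordinated to a contrast. \emph{Communications in Statistics: Theory and Methods}, 45:4349--4364, 2016.

\bibitem[Fritz et~al.(2026)]{fritz2026}
T.~Fritz, X.~Mu, and O.~Tamuz. Monotone additive statistics on heavy-tailed convolution semigroups. arXiv:1912.01733, version of July 2026.

\bibitem[Gamboa et~al.(2014)]{gamboa2014}
F.~Gamboa, A.~Janon, T.~Klein, and A.~Lagnoux. Sensitivity analysis for multidimensional and functional outputs. \emph{Electronic Journal of Statistics}, 8:575--603, 2014.

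\bibitem[Gao and Zhao(2024)]{gao2024}
Z.~Gao and Q.~Zhao. Counterfactual explainability and analysis of variance. arXiv:2411.01625, 2024.

\bibitem[Hoeffding(1948)]{hoeffding1948}
W.~Hoeffding. A class of statistics with asymptotically normal distribution. \emph{Annals of Mathematical Statistics}, 19:293--325, 1948.

\bibitem[Hu and Wang(2026)]{hu2026}
L.~Hu and R.~Wang. Jensen gaps and the decomposition principle. arXiv:2610.33786, 2026.

\bibitem[Janzing et~al.(2024)]{janzing2024}
D.~Janzing, P.~Bl\"obaum, A.~A. Mastakouri, P.~M. Faller, L.~Minorics, and K.~Budhathoki. Quantifying intrinsic causal contributions via structure preserving interventions. In \emph{AISTATS}, 2024. arXiv:2007.00714.

\bibitem[Lei et~al.(2026)]{lei2026}
H.~Lei, J.~Shi, H.~Cao, and Q.~Zhao. Heritability: A counterfactual perspective. arXiv:2605.24123, 2026.

\bibitem[Mattner(1999)]{mattner1999}
L.~Mattner. What are cumulants? \emph{Documenta Mathematica}, 4:601--622, 1999.

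\bibitem[Mazo(2024)]{mazo2024}
G.~Mazo. A new paradigm for global sensitivity analysis. arXiv:2409.06271, 2024.

\bibitem[Owen(2014)]{owen2014}
A.~B. Owen. Sobol' indices and Shapley value. \emph{SIAM/ASA Journal on Uncertainty Quantification}, 2:245--251, 2014.

\bibitem[Pearl(2009)]{pearl2009}
J.~Pearl. \emph{Causality}. Cambridge University Press, second edition, 2009.

\bibitem[Pomatto et~al.(2020)]{pomatto2020}
L.~Pomatto, P.~Strack, and O.~Tamuz. Stochastic dominance under independent noise. \emph{Journal of Political Economy}, 128:1877--1900, 2020.

\bibitem[Ruzsa and Sz\'ekely(1988)]{ruzsa1988}
I.~Z. Ruzsa and G.~J. Sz\'ekely. \emph{Algebraic Probability Theory}. Wiley, 1988.

\bibitem[Shannon(1949)]{shannon1949}
C.~E. Shannon. Communication theory of secrecy systems. \emph{Bell System Technical Journal}, 28:656--715, 1949.

\bibitem[Sobol'(1993)]{sobol1993}
I.~M. Sobol'. Sensitivity estimates for nonlinear mathematical models. \emph{Mathematical Modelling and Computational Experiments}, 1:407--414, 1993.

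\bibitem[Villani(2009)]{villani2009}
C.~Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.

\bibitem[Whitmeyer(2026)]{whitmeyer2026}
M.~Whitmeyer. Two moments for risk-monotone additive statistics. arXiv:2608.10883, 2026.

\end{thebibliography}

\appendix
\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

The rule $\zeta^Q$ satisfies Nonnegativity by \eqref{eq:zetaQ}. For Consistency, the conditional law of $Y$ given $(U_{I_k})_{k\notin\calS}$ is its conditional law given $W_{-\calS}$, so \eqref{eq:total} applies. For Additivity, note that for nonempty $\calS$ at most one of $f_\calS$ and $f'_\calS$ is nonzero.

For the converse, fix a rule $\zeta$ that satisfies the axioms, with the sign condition assumed only for \eqref{eq:pairwise}. The values of $\zeta$ on these clauses are the first differences and the negated second differences of $\calS\mapsto\zeta_W(\vee_{k\in\calS}W_k\Rightarrow Y)$. This set function is therefore nondecreasing and submodular, and it vanishes at $\emptyset$.

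\subsubsection{Preliminaries}

Let $\calM$ be the space of real signed measures $\nu$ on $\RR^d$ with
\[
\|\nu\|_p=\int(1+|x|)^p\,d|\nu|(x)<\infty\quad\text{for all finite }p\in[0,r].
\]
We identify a density with its measure and write $\hat\nu(\omega)=\int e^{i\omega\cdot x}d\nu(x)$. The norms are submultiplicative under convolution. The inequality $(1+|\sum_{i\le k}x_i|)^p\le k^p\sum_{i\le k}(1+|x_i|)^p$ also gives
\begin{equation}\label{eq:powers}
\|\nu^{*k}\|_p\le k^{p+1}\|\nu\|_0^{k-1}\|\nu\|_p,\qquad k\ge1.
\end{equation}
Hence a convolution power series in $\nu\in\calM$ with bounded coefficients belongs to $\calM$ whenever $\|\nu\|_0<1$.

Fix a real Schwartz function $\psi$ such that $\hat\psi$ has compact support and equals $1$ near $0$. Put $\psi_h=h^{-d}\psi(\cdot/h)$. The transforms of $\nu*\psi_h$ and $\nu$ agree near $0$. The next lemma collects standard facts; part (b) is a local Wiener--L\'evy theorem.

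\begin{lemma}\label{lem:fourier}
\leavevmode
\begin{enumerate}
\item[(a)] Let $j\in\{0,2\}$. If all moments of $\nu\in\calM$ of order at most $j$ vanish, then $\|\nu*\psi_h\|_j\to0$ as $h\to\infty$.
\item[(b)] If $\mu\in\calM$ is a probability measure, then each of $\log\hat\mu$ and $1/\hat\mu$ agrees near $0$ with the transform of an element of $\calM$.
\item[(c)] For each neighborhood of $0$, there is a probability measure in $\calM$ whose transform vanishes outside it.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $R(x,z)$ be $\psi(x-z)$ minus its Taylor polynomial of degree $j$ in $z$ at $0$. Then
\[
\int(1+|x|)^j|R(x,z)|\,dx\le C|z|^j\min(|z|,1).
\]
This follows from Taylor's formula when $|z|\le1$, and by bounding each term of $R$ when $|z|>1$. The vanishing moments give $(\nu*\psi_h)(hx)=h^{-d}\int R(x,y/h)\,d\nu(y)$. So for $h\ge1$,
\[
\|\nu*\psi_h\|_j\le C\int|y|^j\min(|y|/h,1)\,d|\nu|(y),
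\]
which tends to $0$ by dominated convergence.

(b) By (a), $\nu=(\delta_0-\mu)*\psi_h$ has $\|\nu\|_0<1$ for large $h$. Near $0$ we have $\hat\mu=1-\hat\nu$. Take $-\sum_{k\ge1}\nu^{*k}/k$ and $\sum_{k\ge0}\nu^{*k}$.

(c) Normalize $\psi_h^2$ for large $h$.
\end{proof}

The next proof studies transforms near the origin, as in \citet{mattner1999}. It also sums many small terms to contradict finiteness, a device used for the expectation by \citet{fritz2026}.

\begin{lemma}\label{lem:mass}
There is $Q\succeq0$ such that $\zeta_W(\vee_{k=1}^KW_k\Rightarrow Y)=\var_Q(Y)$ for every system.
\end{lemma}

\begin{proof}
By Consistency with one block and $g_1=f$, the left side is a function $\phi\ge0$ of the law of $Y$. By Additivity, $\phi(\mu*\mu')=\phi(\mu)+\phi(\mu')$. Convolving with a law from Lemma~\ref{lem:fourier}(c) shows that $\phi(\mu)=\phi(\mu')$ whenever $\hat\mu=\hat\mu'$ near $0$.

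For $0\le\nu\in\calM$, let $e(\nu)=e^{-\|\nu\|_0}\sum_{k\ge0}\nu^{*k}/k!$ be the compound Poisson law. It belongs to $\calM$ by \eqref{eq:powers}. The map $\Lambda(\nu)=\phi(e(\nu))$ is additive and nonnegative, so it is monotone and positively homogeneous. It therefore extends to a positive linear functional on $\calM$. If $\hat\nu=\log\hat\mu$ near $0$, the transforms of $\mu*e(\nu^-)$ and $e(\nu^+)$ agree near $0$, and hence
\begin{equation}\label{eq:phi-Lambda}
\phi(\mu)=\Lambda(\nu).
\end{equation}
Taking $\mu=\delta_0$ shows that $\Lambda(\nu)=0$ whenever $\hat\nu$ vanishes near $0$.

By the Riesz representation theorem, there is a Radon measure $\lambda$ with $\Lambda(u)=\int u\,d\lambda$ for all continuous, compactly supported densities $u$. We extend this formula to every continuous density $u\in\calM$, and may assume $u\ge0$. Choose continuous, compactly supported functions $0\le b_j\uparrow1$ with $\|u(1-b_j)\|_{\min(j,r)}\le2^{-j}$. Then $\sum_ju(1-b_j)\in\calM$, so positivity gives $\sum_j\Lambda(u(1-b_j))<\infty$. Thus $\Lambda(u)=\lim_j\Lambda(ub_j)=\int u\,d\lambda$.

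The measure $\lambda$ is tempered. Otherwise there would be continuous, compactly supported $0\le u_j\le2^{-j}(1+|x|)^{-j}$ with $\int u_j\,d\lambda\ge1$, and $\Lambda$ could not be finite at $\sum_ju_j\in\calM$. Moreover, $\lambda$ annihilates every Schwartz function whose transform vanishes near $0$, as one sees by taking real and imaginary parts. So the distribution $\hat\lambda$ is supported at $0$, and $\lambda$ has a polynomial density $P\ge0$. Its degree $n$ is at most $r$. Indeed, if $n>r$, then $u=(1+|x|)^{-n-d}$ is in $\calM$ and $\int uP=\infty$.

Moments of order at most $n$ are determined by the transform near $0$. For any $\nu\in\calM$, we thus have $\Lambda(\nu)=\Lambda(\nu*\psi)=\int P\,d\nu$. Write $P=\sum_\alpha c_\alpha x^\alpha$, with homogeneous parts $P_j$. By \eqref{eq:phi-Lambda} and Lemma~\ref{lem:fourier}(b),
\[
\phi(\mu)=\sum_{1\le|\alpha|\le n}c_\alpha\kappa_\alpha(\mu),
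\]
where the $\kappa_\alpha$ are the cumulants. Applying this to the law of $xX$, with $x\in\RR^d$ and $X$ Bernoulli, gives $\sum_{j=1}^nP_j(x)\kappa_j(X)\ge0$.

Suppose $n\ge3$. If $X$ has log odds $\theta$, then $\kappa_n(X)$ is the $n$th derivative of $\log(1+e^\theta)$. This derivative integrates to zero over $\RR$ and is not identically zero, so it is negative somewhere. Choosing such an $X$ and a large multiple of an $x$ with $P_n(x)>0$ gives a contradiction. Hence $n\le2$. Point masses give $P_1\ge0$, so $P_1=0$. Therefore $P_2(x)=x^\top Qx$ with $Q\succeq0$, and $\phi=\var_Q$.
\end{proof}

\subsubsection{Dependence on the mechanism}

For independent $A,B$ and $Y=f(A,B)\in L_r$, write
\[
\tau(B\mid A;Y)=\zeta_{(A,B)}(B\Rightarrow Y).
\]
Each of $A$ and $B$ may be a tuple. By Consistency,
\begin{equation}\label{eq:two-block}
\zeta_W(\vee_{k\in\calS}W_k\Rightarrow Y)=\tau(W_\calS\mid W_{-\calS};Y).
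\end{equation}
The axioms and Lemma~\ref{lem:mass} give the following properties.
\begin{enumerate}
\item[(T1)] If $Y=f(g(A),h(B))$, then $\tau(B\mid A;Y)=\tau(h(B)\mid g(A);Y)$.
\item[(T2)] The function $\calS\mapsto\tau(W_\calS\mid W_{-\calS};Y)$ is nondecreasing and submodular. It equals $0$ at $\emptyset$ and $\var_Q(Y)$ at $[K]$.
\item[(T3)] If $A,A',B,B'$ are independent, $Y=f(A,B)$ and $Y'=f'(A',B')$, then
\[
\tau(B,B'\mid A,A';Y+Y')=\tau(B\mid A;Y)+\tau(B'\mid A';Y').
\]
\item[(T4)] $\tau(B\mid A;g(A))=0$ and $\tau(B\mid A;h(B))=\var_Q(h(B))$.
\end{enumerate}
Here (T3) follows from Additivity for the clause $B\vee B'$, together with \eqref{eq:two-block} and (T1). For (T4), replace the unused input by a constant using (T1), and apply (T2).

The next lemma uses a one-time pad \citep{shannon1949} whose key is split into two shares.

\begin{lemma}\label{lem:pad}
Let $T$ map the space of $B$ to itself and preserve the law of $B$, with $T^m$ the identity. For any $\ZZ_m$-valued function $j$,
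\[
\tau\big(B\mid A;f(A,T^{j(A)}B)\big)=\tau\big(B\mid A;f(A,B)\big).
\]
\end{lemma}

\begin{proof}
Let $U,U'$ be uniform on $\ZZ_m$, with $A,B,U,U'$ independent. Define
\[
\tau_0(f)=\tau\big(B\mid A;f(A,B)\big),\qquad \tau_1(f)=\tau\big(B\mid A,U;f(A,T^UB)\big).
\]
Consider $X=f(A,T^{U+U'}B)$. The variables $T^{U+U'}B$, $T^UB$ and $T^{U'}B$ have the law of $B$, and $(A,U+U')$ has the law of $(A,U)$. So (T1) gives
\begin{align*}
\tau(U,U',B\mid A;X)&=\tau_0(f),\\
\tau(U,B\mid A,U';X)=\tau(U',B\mid A,U;X)=\tau(B\mid A,U,U';X)&=\tau_1(f).
\end{align*}
Monotonicity gives $\tau_1(f)\le\tau_0(f)$. Submodularity for the sets $\{U,B\}$ and $\{U',B\}$ gives $\tau_0(f)+\tau_1(f)\le2\tau_1(f)$. Hence $\tau_0(f)=\tau_1(f)$.

The same holds for $\tilde f(a,b)=f(a,T^{j(a)}b)$. Finally, $(A,U+j(A))$ has the law of $(A,U)$, so $\tau_1(\tilde f)=\tau_1(f)$ by (T1).
\end{proof}

For finite-valued variables we discard values of probability zero, as (T1) permits. Part (c) below is monotonicity under garbling in the sense of \citet{blackwell1953}.

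\begin{lemma}\label{lem:local}
Let $Y=f(A,B)$ be a system.
\begin{enumerate}
\item[(a)] If $B$ is uniform on a finite set and $a\mapsto\pi_a$ is a Borel family of permutations of that set, then $\tau(B\mid A;f(A,\pi_AB))=\tau(B\mid A;Y)$.
\item[(b)] If $A$ is finite-valued, then $\tau(B\mid A;Y)$ depends only on the joint law of $(A,Y)$. We denote it by $\rho(A;Y)$. This defines $\rho$ for every joint law with $A$ finite-valued and $Y\in L_r$.
\item[(c)] If $S$ is finite-valued and $(S,A)$ is independent of $B$, then $\tau(B\mid A;Y)\le\rho(S;Y)$.
\item[(d)] Let $S$ be finite-valued. Suppose there are functions $g,\chi$ such that $\E[e^{i\omega\cdot Y}\mid S=s]=e^{i\omega\cdot g(s)}\chi(\omega)$ for all $s$ and all $\omega$ near $0$. Then $\rho(S;Y)=\var_Q(Y\mid S=s)$ for every $s$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For each of the finitely many permutations $T$ in turn, apply Lemma~\ref{lem:pad} with $j(a)=1\{\pi_a=T\}$.

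(b) Label the values of $A$ by $\ZZ_m$. By (T1), we may replace $B$ by a vector $(B_0,\dots,B_{m-1})$ of independent copies and take $Y=f(A,B_0)$. Lemma~\ref{lem:pad}, with $T$ the cyclic shift and $j(a)=a$, replaces this outcome by $f(A,B_A)$. Put $X_a=f(a,B_a)$. By (T1),
\[
\tau(B\mid A;Y)=\tau\big((X_a)_a\mid A;X_A\big).
\]
The $X_a$ are independent, and $X_a$ has the law of $Y$ given $A=a$. The system on the right is thus determined by the law of $(A,Y)$, and it can be built from any such law.

(c) Let $U$ be uniform on $[0,1]$ and independent of $(S,B)$. Choose $h$ so that $(S,h(S,U))$ has the law of $(S,A)$, and put $X=f(h(S,U),B)$. Then $(S,X)$ has the law of $(S,Y)$. By (T1) and (T2),
\[
\tau(B\mid A;Y)=\tau(B\mid S,U;X)\le\tau(U,B\mid S;X)=\rho(S;Y).
\]

(d) Fix $s$, and let $R$ have the law of $Y-g(s)$ given $S=s$. By Lemma~\ref{lem:fourier}(c), choose $N\in L_r$ whose characteristic function vanishes outside the neighborhood in the hypothesis. Take $R$, $N$ and $(S,Y)$ independent. Comparing conditional characteristic functions shows that $(S,Y+N)$ and $(S,g(S)+R+N)$ have the same law. By (b), (T3) and (T4),
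\[
\rho(S;Y)+\var_Q(N)=\rho(S;Y+N)=\rho(S;g(S)+R+N)=\var_Q(R)+\var_Q(N).\qedhere
\]
\end{proof}

\subsubsection{The upper bound}

The next lemma turns equality of conditional covariances into the exact hypothesis of Lemma~\ref{lem:local}(d). A geometric series of convolutions is used to absorb a signed measure. That device comes from \citet{ruzsa1988}, and \citet{pomatto2020} applied it to stochastic dominance.

\begin{lemma}\label{lem:correction}
Let $A$ and $S_0$ be finite-valued and $Y\in L_r$, with $S_0$ and $Y$ conditionally independent given $A$. Suppose that $k(s\mid a)=\PP(S_0=s\mid A=a)>0$ for all $s,a$, and that $\cov(Y\mid S_0=s)=\Gamma$ for all $s$. Then $\rho(A;Y)\le\tr(Q\Gamma)$.
\end{lemma}

\begin{proof}
Put $g(s)=\E[Y\mid S_0=s]$ and
\[
F_s(\omega)=\E\big[e^{i\omega\cdot Y}1\{S_0=s\}\big],\quad H_s(\omega)=\PP(S_0=s)e^{i\omega\cdot g(s)},\quad F=\sum_sF_s,\quad H=\sum_sH_s.
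\]
The hypothesis on covariances gives, as $\omega\to0$,
\begin{equation}\label{eq:second-order}
F_s=H_s\big(1-\tfrac12\omega^\top\Gamma\omega\big)+o(|\omega|^2),\qquad F=H\big(1-\tfrac12\omega^\top\Gamma\omega\big)+o(|\omega|^2).
\end{equation}
The functions $\Delta_s=H_s/H-F_s/F$ are defined near $0$, sum to zero, and are $o(|\omega|^2)$.

Both $F$ and $H$ are transforms of probability measures in $\calM$. By Lemma~\ref{lem:fourier}(b), there are $\nu_s\in\calM$ with $\hat\nu_s=\Delta_s$ near $0$. Replacing one of them by minus the sum of the others, we may assume $\sum_s\nu_s=0$. The moments of $\nu_s$ of order at most $2$ vanish. Let $\eta=\min_{s,a}k(s\mid a)>0$ and fix $\epsilon\in(0,1)$. By Lemma~\ref{lem:fourier}(a), for large $h$ the measures
\[
D_s=\nu_s*\psi_h,\qquad D=\eta^{-1}\sum_s|D_s|
\]
satisfy $\|D\|_2\le\epsilon$. Also $\sum_sD_s=0$, and $\hat D_s=\Delta_s$ near $0$. Define
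\[
q=(1-\|D\|_0)\sum_{j\ge0}D^{*j}.
\]
This is a probability measure, and it is in $\calM$ by \eqref{eq:powers}. It satisfies $q*D\le q$ and $\int|x|^2dq\le\sum_{j\ge1}\epsilon^j=\epsilon/(1-\epsilon)$. Since $|q*D_s|\le\eta\,q*D\le\eta q$, the measures
\[
q_{a,s}=k(s\mid a)\,q+q*D_s
\]
are nonnegative. Moreover, $\sum_sq_{a,s}=q$ for every $a$.

Realize the law of $(A,Y)$ by a system $Y=f(A,B)$, and let $Z\sim q$ be independent of $(A,B)$. Given $(A,Z)=(a,z)$, use fresh randomness to draw $S=s$ with probability $(dq_{a,s}/dq)(z)$. For $\omega$ near $0$,
\begin{align*}
\E\big[e^{i\omega\cdot(Y+Z)}1\{S=s\}\big]
&=\sum_a\E\big[e^{i\omega\cdot Y}1\{A=a\}\big]\,\hat q_{a,s}(\omega)\\
&=\hat q\,(F_s+F\Delta_s)=H_s\,\hat q\,F/H.
\end{align*}
Setting $\omega=0$ shows that $S$ has the law of $S_0$. So $(S,Y+Z)$ satisfies the hypothesis of Lemma~\ref{lem:local}(d) with $\chi=\hat qF/H$. By \eqref{eq:second-order}, $\cov(Y+Z\mid S=s)=\Gamma+\cov(Z)$. Using (T3) and (T4), and then parts (c) and (d) of Lemma~\ref{lem:local}, we obtain
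\[
\rho(A;Y)=\tau(B\mid A,Z;Y+Z)\le\rho(S;Y+Z)=\tr(Q\Gamma)+\var_Q(Z).
\]
The last term tends to $0$ with $\epsilon$.
\end{proof}

\begin{lemma}\label{lem:max}
If $A$ is finite-valued and $\cov(Y\mid A=a)\preceq\Gamma$ for all $a$, then $\rho(A;Y)\le\tr(Q\Gamma)$.
\end{lemma}

\begin{proof}
Adding a small multiple of the identity to $\Gamma$ and passing to the limit, we may assume that every $\Gamma-\cov(Y\mid A=a)$ is positive definite. Using fresh randomness, let $A'$ equal $A$ with probability $1-\delta$, and otherwise be uniform on the range of $A$. For small $\delta>0$, the matrices $\Gamma_a=\cov(Y\mid A'=a)$ satisfy $\Gamma_a\preceq\Gamma$.

Fix $\theta\in(0,1)$, and choose vectors $u_{a,1},\dots,u_{a,d}$ with
\[
\theta^2\sum_iu_{a,i}u_{a,i}^\top=\Gamma-\Gamma_a.
\]
Let $R=(R_{a,i})$ be independent uniform signs, independent of $(A,A',Y)$, and put $Z=\sum_{a,i}u_{a,i}R_{a,i}$. Conditionally on all these variables, draw independent signs $X_{a,i}$, with mean $0$ if $a=A'$ and mean $\theta$ otherwise. Let $J_{a,i}=R_{a,i}X_{a,i}$ and $S_0=(A',J)$. Every value of $S_0$ has positive probability given any value of $(A,R)$. Also, $S_0$ is conditionally independent of $Y+Z$ given $(A,R)$.

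Condition on $A'=a$ and on $J$. Then $Y$ has covariance $\Gamma_a$ and is independent of $R$. The signs $R_{b,i}$ are independent, with variance $1$ if $b=a$ and $1-\theta^2$ otherwise. Therefore
\begin{align*}
\cov(Y+Z\mid A'=a,J)&=\Gamma_a+\theta^2\sum_iu_{a,i}u_{a,i}^\top+(1-\theta^2)\sum_{b,i}u_{b,i}u_{b,i}^\top\\
&=\Gamma+(\theta^{-2}-1)\sum_b(\Gamma-\Gamma_b).
\end{align*}
This does not depend on the value of $S_0$. By (T3) and (T4), $\rho(A;Y)=\rho((A,R);Y+Z)$. Apply Lemma~\ref{lem:correction} to the right side and let $\theta\uparrow1$.
\end{proof}

Replication now replaces the largest conditional covariance by the average one.

\begin{lemma}\label{lem:upper}
Every system $Y=f(A,B)$ satisfies $\tau(B\mid A;Y)\le\E\var_Q(Y\mid A)$.
\end{lemma}

\begin{proof}
First let $A$ take $m$ values, with probabilities $p_a$. Put $\Gamma=\E\cov(Y\mid A)$ and fix $\epsilon>0$. Take $n$ independent copies $(A_i,Y_i)$, let $X_n=\sum_iY_i$, and let $N=(N_a)_a$ count the occurrences of each value among $A_1,\dots,A_n$. Call a count vector \emph{good} if $N_a\le(1+\epsilon)np_a$ for all $a$. For good $N$,
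\[
\cov(X_n\mid N)=\sum_aN_a\cov(Y\mid A=a)\preceq(1+\epsilon)n\Gamma.
\]
By Hoeffding's inequality, $N$ fails to be good with probability at most $me^{-\gamma n}$, where $\gamma>0$ does not depend on $n$. There are at most $(n+1)^m$ count vectors. So for large $n$ some good vector $N^*$ has probability at least $(n+1)^{-m}/2$.

Let $S=N$ if $N$ is good, and $S=N^*$ otherwise. Put $x^*=\E[X_n\mid N=N^*]$. We have $\E[|X_n-x^*|^2\mid N]\le Cn^2$, with $C$ independent of $N$ and $n$. Splitting the event $S=N^*$ according to whether $N=N^*$ gives
\begin{align*}
\cov(X_n\mid S=N^*)&\preceq\E\big[(X_n-x^*)(X_n-x^*)^\top\mid S=N^*\big]\\
&\preceq(1+\epsilon)n\Gamma+2Cm\,n^2(n+1)^me^{-\gamma n}I_d.
\end{align*}
The same bound holds at every other value of $S$. By (T3), Lemma~\ref{lem:local}(c) and Lemma~\ref{lem:max},
\[
n\rho(A;Y)\le\rho(S;X_n)\le(1+\epsilon)n\tr(Q\Gamma)+o(1).
\]
Divide by $n$, let $n\to\infty$, and then let $\epsilon\downarrow0$.

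For general $A$, choose finite-valued functions $S_j$ of $A$ whose $\sigma$-fields increase and generate $\sigma(A)$. Lemma~\ref{lem:local}(c) and the finite case give $\tau(B\mid A;Y)\le\E\var_Q(Y\mid S_j)$. The right side tends to $\E\var_Q(Y\mid A)$ by martingale convergence in $L^2$.
\end{proof}

\subsubsection{The lower bound}

Write $\calW_2$ for the quadratic Wasserstein distance. Convergence in $\calW_2$ is equivalent to weak convergence together with convergence of the second moment \citep[Theorem~6.9]{villani2009}.

\begin{lemma}\label{lem:lower}
Every system $Y=f(A,B)$ satisfies $\tau(B\mid A;Y)\ge\E\var_Q(Y\mid A)$.
\end{lemma}

\begin{proof}
First let $B$ be uniform on a finite set. Take independent copies $(A_i,B_i,Y_i)$, $i\ge1$. Put $R_i=Y_i-\E[Y_i\mid A_i]$ and $\Gamma=\E\cov(Y\mid A)$. With $\mathbf A=(A_1,\dots,A_n)$ and $\mathbf B=(B_1,\dots,B_n)$, write
\[
\sum_{i\le n}Y_i=M_n+g_n(\mathbf A,\mathbf B),\qquad M_n=\sum_{i\le n}\E[Y_i\mid A_i].
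\]
Let $\mu_{\mathbf a}$ be the law of $n^{-1/2}g_n(\mathbf a,\mathbf B)$.

Given the sequence $(A_i)$, the $R_i$ are independent and centered. By the strong law of large numbers, almost surely $n^{-1}\sum_{i\le n}\cov(R_i\mid A_i)\to\Gamma$ and, for every positive integer $L$,
\[
n^{-1}\sum_{i\le n}\E\big[|R_i|^21\{|R_i|>L\}\mid A_i\big]\longrightarrow\E\big[|R_1|^21\{|R_1|>L\}\big].
\]
The limit tends to $0$ as $L\to\infty$, so Lindeberg's condition holds almost surely. The central limit theorem and convergence of second moments give $\calW_2(\mu_{\mathbf A},N(0,\Gamma))\to0$ almost surely. The squared distance is at most $2n^{-1}\sum_{i\le n}\E[|R_i|^2\mid A_i]+2\tr\Gamma$, which is uniformly integrable. Hence
\[
\epsilon_n=\E\,\calW_2^2(\mu_{\mathbf A},N(0,\Gamma))\longrightarrow0.
\]
Choose $\mathbf a^*$ with $\calW_2^2(\mu_{\mathbf a^*},N(0,\Gamma))\le\epsilon_n$. The triangle inequality gives $\E\,\calW_2^2(\mu_{\mathbf A},\mu_{\mathbf a^*})\le4\epsilon_n$.

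The laws $\mu_{\mathbf a}$ and $\mu_{\mathbf a^*}$ are averages of equally many point masses. By Birkhoff's theorem on doubly stochastic matrices, there is a permutation $\pi_{\mathbf a}$ of the range of $\mathbf B$ with
\[
\E\big|g_n(\mathbf a,\pi_{\mathbf a}\mathbf B)-g_n(\mathbf a^*,\mathbf B)\big|^2=n\,\calW_2^2(\mu_{\mathbf a},\mu_{\mathbf a^*}).
\]
Taking the first such permutation in a fixed order makes $\mathbf a\mapsto\pi_{\mathbf a}$ Borel. Define $X=M_n+g_n(\mathbf A,\pi_{\mathbf A}\mathbf B)$. This has the law of $\sum_{i\le n}Y_i$. By Lemma~\ref{lem:local}(a) and (T3),
\[
\tau(\mathbf B\mid\mathbf A;X)=n\,\tau(B\mid A;Y).
\]
Also $\E|X-M_n-g_n(\mathbf a^*,\mathbf B)|^2\le4n\epsilon_n$. Lemma~\ref{lem:upper}, with the inputs exchanged, therefore gives
\begin{align*}
\tau(\mathbf A\mid\mathbf B;X)\le\E\var_Q(X\mid\mathbf B)&\le\E\big|X-\E M_n-g_n(\mathbf a^*,\mathbf B)\big|_Q^2\\
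&=n\var_Q(\E[Y\mid A])+o(n).
\end{align*}
By (T2), $n\var_Q(Y)=\var_Q(X)\le\tau(\mathbf A\mid\mathbf B;X)+\tau(\mathbf B\mid\mathbf A;X)$. Dividing by $n$ and letting $n\to\infty$, we obtain
\[
\tau(B\mid A;Y)\ge\var_Q(Y)-\var_Q(\E[Y\mid A])=\E\var_Q(Y\mid A).
\]

For general $B$, (T1) lets us assume that $B$ is uniform on $[0,1)$. Let $J_j$ and $U_j$ be the integer and fractional parts of $2^jB$. They are independent, and $J_j$ is uniform on a finite set. By (T1), (T2) and the case just proved,
\[
\tau(B\mid A;Y)=\tau(J_j,U_j\mid A;Y)\ge\tau(J_j\mid A,U_j;Y)\ge\E\var_Q(Y\mid A,U_j).
\]
The martingale $Y^{(j)}=\E[Y\mid A,J_j]$ converges to $Y$ in $L^2$. Since $U_j$ is independent of $(A,J_j)$, we have $\E[Y^{(j)}\mid A,U_j]=\E[Y\mid A]$. Thus $\E[Y\mid A,U_j]\to\E[Y\mid A]$ in $L^2$, and the right side of the last display tends to $\E\var_Q(Y\mid A)$.
\end{proof}

\begin{proof}[Completion of the proof of Theorem~\ref{thm:main}]
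By \eqref{eq:two-block}, Lemmas~\ref{lem:upper} and~\ref{lem:lower}, and \eqref{eq:total}, the rules $\zeta$ and $\zeta^Q$ agree on every clause $\vee_{k\in\calS}W_k$. Both are finitely additive and vanish on $\neg(\vee_{k=1}^KW_k)$. They therefore agree on
\[
\neg(\vee_{k\notin\calS}W_k)=\{\calS':\calS'\subseteq\calS\}
\]
for every $\calS$. By M\"obius inversion they agree on every atom, and so on $\calE(W)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:causal}}

\begin{proof}
Assume the hypotheses of (a). For a system $Y=f(W)$, let $\zeta_W$ be the restriction to $\calE(W)$ of the causal rule on its star model. The vertex $Y$ of a star model has zero explainability by axiom~2. So $\zeta_W$ satisfies Nonnegativity in Definition~\ref{def:axioms}. It satisfies Additivity by assumption.

To verify Consistency, consider the causal model $\model'$ with roots $U_l$, deterministic vertices $W_k=g_k(U_{I_k})$, and deterministic outcome $Y=f(W)$. Hiding the $U_l$ shows that $\model'$ expands the star model on $W$. Hiding the $W_k$ shows that it expands the star model on $U$. Every set of roots is ancestral, and $\zeta_{\model'}(W_k\Rightarrow Y)=0$ by axiom~2. Hence
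\begin{align*}
\zeta_W(\vee_{k\in\calS}W_k\Rightarrow Y)&=\zeta_{\model'}\big(\vee_{k\in\calS}(W_k\vee(\vee_{l\in I_k}U_l))\Rightarrow Y\big)\\
&=\zeta_{\model'}(\vee_{k\in\calS}\vee_{l\in I_k}U_l\Rightarrow Y)=\zeta_U(\vee_{k\in\calS}\vee_{l\in I_k}U_l\Rightarrow Y).
\end{align*}
Theorem~\ref{thm:main} now provides $Q\succeq0$ such that $\zeta_W=\zeta_W^Q$ for every system.

Let $\model$ be any causal model. Form $\model^+$ by turning each error $E_k$ into a root vertex with the single child $V_k$, so that every $V_k$ becomes deterministic. Hiding the $E_k$ shows that $\model^+$ expands $\model$. Hiding $V_1,\dots,V_K$ shows that it expands the star model of the system $(E,Y)$. For ancestral $\calS$, it follows that
\begin{align*}
\zeta_\model(\vee_{k\in\calS}V_k\Rightarrow Y)&=\zeta_{\model^+}(\vee_{k\in\calS}(V_k\vee E_k)\Rightarrow Y)\\
&=\zeta_{\model^+}(\vee_{k\in\calS}E_k\Rightarrow Y)=\zeta_E^Q(\vee_{k\in\calS}E_k\Rightarrow Y).
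\end{align*}
With \eqref{eq:total}, this proves (a).

Only the first equality in the last display used that $\calS$ is ancestral. Under axiom~4 it holds for all $\calS\subseteq[K+1]$, and M\"obius inversion gives $\zeta_\model=\zeta_\model^Q$.

Conversely, $\zeta^Q_\model$ inherits axioms~1 and~3 from $\zeta^Q$. If $f_k$ ignores its error, then $Y$ is a function of $E_{-k}$, and \eqref{eq:total} gives axiom~2. If $\model'$ expands $\model$, then the outcome of $\model'$ is obtained from that of $\model$ by substituting $g_k(E'_{I_k})$ for $E_k$. So axiom~4 follows from the Consistency of $\zeta^Q$. This proves (b).
\end{proof}

\end{document}
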